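# Memory Barriers to Nesterov Acceleration for Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** One momentum vector suffices to minimize a smooth, strongly convex function with condition number $\kappa$ in about $\sqrt\kappa$ gradient steps. Li, Zha and Tao (2022) asked how to add noise to this method, at a finite step size, so that it becomes an accelerated sampler. We show that full acceleration cannot be obtained in this way, even if the underlying method is changed. Consider any constant-coefficient linear recursion with one gradient per step, $n$ momentum vectors, and additive Gaussian noise of any covariance. Suppose it does not diverge and, when started at equilibrium, stays within constant relative entropy of the target. Then it needs at least $\kappa^{1/2+c_n}$ iterations from a warm start, where $c_n>0$, already in dimension three. If its stiff directions are damped and refreshed in a bounded number of steps, then each momentum vector improves the unaccelerated rate by at most a constant factor, and even unlimited memory leaves a polynomial gap. The obstruction has no counterpart in optimization: in discrete time, noise makes a convex potential exert a rotational force.

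## 1 Introduction

Momentum is the standard way to speed up gradient-based optimization. Nesterov's Accelerated Gradient (NAG) reduces the iteration count on smooth, strongly convex functions from order $\kappa$ to order $\sqrt\kappa$ (Nesterov, 2004). The method is a fixed linear recursion that stores one extra vector. Its behavior at a finite step size matters: a small gradient correction, visible in the high-resolution ODE of Shi et al. (2021), separates it from the heavy-ball method, which does not accelerate (Goujaud et al., 2025).

Whether sampling admits a similar method is a long-standing question (Ma et al., 2021). Li, Zha and Tao (2022) approached it by starting from NAG in discrete time, keeping the gradient correction, and adding noise. The result was the Hessian-Free High-Resolution (HFHR) dynamics and algorithm. They found that the correction improves the complexity bound by a constant factor, and suggested that other discretizations might do better. One could also change the noise, or use more auxiliary variables, as higher-order Langevin samplers do (Mou et al., 2021).

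This work shows that none of these changes gives the rate $\sqrt\kappa$, as long as the algorithm is a fixed linear recursion of bounded size with one gradient per step. Specifically, for samplers whose bias is controlled at all times, we prove three lower bounds on the number of iterations $\tau$.

* With $n$ momentum vectors, $\tau\ge\kappa^{1/2+c_n}$, however the coefficients and the noise are tuned (Theorem 5.1).
* If the stiff directions are damped and refreshed in $O(1)$ steps, then $\tau\ge\kappa\, e^{-O(n)}$, and $\tau\gtrsim\kappa^{1/2+\Omega(1)}$ for every $n$ (Theorem 5.3).
* For HFHR with $n$ momenta, $\tau\gtrsim\kappa^{1/2+c/n}$, and no choice of $n$ gives $\tau=O(\sqrt\kappa)$ (Corollary 5.4).

The presentation is as follows. Sections 2 and 3 give the background and the definitions. Section 4 constructs the hard potential and states the constraint it places on every sampler. Section 5 derives the lower bounds. Proofs are in the appendices.

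The main contribution is a barrier that comes from sampling itself. Earlier non-acceleration theorems inherit a failure of the noiseless optimizer. The barrier here also applies when that optimizer converges at the optimal rate on every objective.

## 2 Background: Langevin Dynamics with Momentum

The target is $d\mu\propto e^{-f(q)}dq$. The HFHR dynamics is
$$dq=(p-\alpha\nabla f(q))\,dt+\sqrt{2\alpha}\,dW,\qquad dp=-(\gamma p+\nabla f(q))\,dt+\sqrt{2\gamma}\,dB .$$
Underdamped Langevin dynamics (ULD) is the case $\alpha=0$. NAG corresponds to $\alpha$ of the order of the step size $h$.

In continuous time, square-root acceleration is known. It holds for ULD in $L^2$ (Cao et al., 2023) and in relative entropy (Lu, 2026), and for HFHR in $L^2$ (Lv et al., 2026). It has also been achieved by algorithms that correct their discretization error. For example, the proximal bouncy particle sampler uses $\tilde O(\sqrt\kappa\,d^{1/4})$ gradients from a warm start (Chen et al., 2026a).

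The closest lower bounds concern unadjusted discretizations of ULD. Bou-Rabee (2026) proved that the standard splittings need order $\kappa$ steps from a worst-case start. Sharma (2026) ruled out accelerated Wasserstein convergence for samplers with heavy-ball structure. Both arguments use the deterministic cycles of Goujaud et al. (2025), so neither applies to NAG. Sharma also proposed a noisy NAG, and proved accelerated mixing on Gaussians and accelerated energy decay, up to an additive term, in general.

## 3 Notations and Conditions

Let $\mathcal F$ be the set of smooth $f:\mathbb R^d\to\mathbb R$ with $mI\preceq\nabla^2f\preceq LI$. After rescaling, $L=1$ and $m=1/\kappa$. We assume $d\ge3$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 3.1 (Linear sampler).** A linear sampler with memory $n\ge1$ is a recursion for $q_k\in\mathbb R^d$ and $p_k\in(\mathbb R^d)^n$,
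$$q_{k+1}=q_k+\mathbf c^\top p_k-a\nabla f(q_k)+\xi_k,\qquad p_{k+1}=Ap_k-\mathbf b\,\nabla f(q_k)+\xi_k', \tag{1}$$
that acts in the same way on each of the $d$ coordinates. Here $a\in\mathbb R$, $\mathbf b,\mathbf c\in\mathbb R^n$, and $A\in\mathbb R^{n\times n}$ has spectral radius less than one. The noise $(\xi_k,\xi'_k)$ is centered Gaussian with an arbitrary $(n+1)\times(n+1)$ covariance, and is i.i.d. over steps and coordinates. All parameters may depend on $\kappa$ and $d$, but not otherwise on $f$.

This is the noisy version of a standard model of first-order methods (Lessard et al., 2016). Read at the points where gradients are evaluated, it includes the first-order HFHR algorithm, Sharma's sampler, BAOAB, OBABO and UBU. It also includes one-gradient discretizations of higher-order and generalized Langevin dynamics, and it allows stored gradients and colored noise.

Let $\nu$ be the invariant law of $p_{k+1}=Ap_k+\xi_k'$. Put $\pi=\mu\otimes\nu$, and let $\mu_k$ be the law of $q_k$.

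**Definition 3.2 (Faithfulness).** A linear sampler is *faithful* if the following hold for every $f\in\mathcal F$.

1. Started from $\pi$, it satisfies $\mathrm{KL}(\mu_k\|\mu)\le1$ for all $k$.
2. From every initial state, $\mathbb P(|q_k|\to\infty)=0$.

Guarantees for unadjusted samplers commonly read "error at step $k$ $\le$ decaying multiple of the initial error $+$ bias", as in Theorem 5.2 of Li et al. (2022). Condition 1 is such a guarantee, in relative entropy, for zero initial error. Condition 2 can be dropped from all our results when $\nu$ is nondegenerate (Lemma D.1).

Speed is measured on one easy instance. Take $f=m|q|^2/2$ and the warm start $N(8e_1/\sqrt m,\,I/m)\otimes\nu$. The **mixing time** $\tau$ is the least integer such that $\mathrm{KL}(\mu_k\|\mu)\le2$ for all $k\ge\tau$.

## 4 The Construction of the Hard Potential

Let $p_0\sim\nu$ be independent of $q_0$. Eliminating $p_k$ from (1) gives
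$$q_k=q_0+\sum_{j<k}\eta_j-\sum_{j=1}^kG_j\nabla f(q_{k-j}),\qquad G(z)=\sum_{j\ge1}G_jz^{-j}=\frac{a+\mathbf c^\top(z-A)^{-1}\mathbf b}{z-1}. \tag{2}$$
The coordinates of $(\eta_k)$ are i.i.d. stationary Gaussian sequences. Let $\sigma^2$ be the variance of one coordinate of $\eta_k$ given its infinite past. On a quadratic with curvature $\lambda$, the response to an added gradient is described by
$$R^\lambda(z)=\sum_{j\ge1}R^\lambda_jz^{-j}=\frac{G(z)}{1+\lambda G(z)} .$$
Finally, put
$$\Phi=\frac{1+G}{1+mG},\qquad F(s)=\Phi\Big(\frac{1+s}{1-s}\Big)^{1/2},\qquad \vartheta(x)=1+\frac{xF'(x)}{F(x)} .$$
For a faithful sampler, Appendix A shows that $F(1)=1$, $F(c/\tau)\ge\sqrt{\kappa/2}$ and $\vartheta\ge0$. Hence
$$\tau\ \ge\ c\sqrt\kappa\,\exp\int_{c/\tau}^1\vartheta(x)\,\frac{dx}x .$$
Thus $\vartheta(x)$ measures the loss of acceleration at frequency $x$. When it is small, motion at that frequency is almost frictionless.

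We build a potential on $\mathbb R^3$ that exploits almost frictionless motion. Write $u=(u_1,u_2)=\sqrt\lambda\,(q^{(1)},q^{(2)})$ for two slow coordinates and $w=q^{(3)}$ for a stiff one. Fix a smooth $\chi$ that equals the identity on $[-1,1]$, is constant on each side of $[-2,2]$, and satisfies $|\chi|\le2$. Let $\chi_B(x)=B\chi(x/B)$. For a large $K$, with $B=K^{11}$, set
$$\begin{aligned}f&=\tfrac12|u|^2+\tfrac{\lambda_0}2w^2+g,\\ g&=K^{-33}\chi_B(u_1)\chi_K(w)^2+\epsilon\,\chi_B(u_1)\chi_B(u_2)-K^{-2}r(u_2)\cos(K^2w),\\ r(u_2)^2&=K^{-6}-4\epsilon K^{33}D^{-1}\chi_B(u_2),\qquad D=\sum_{j\le N}(R_j^{\lambda_0})^2 .\end{aligned}\tag{3}$$

The idea is the following. The ripple $\cos(K^2w)$ is finer than the noise injected in one step. The sampler therefore sees its gradient as extra noise of variance $r(u_2)^2/2$. This raises the mean of $w^2$ by $Dr(u_2)^2/2$, and the first term of $g$ turns that increase into a force on $u_1$. There is no reciprocal force on $u_2$.

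With $\mathbb R^2$ identified with $\mathbb C$, the mean gradient felt by $u$ is then $(1+i\epsilon)u$, up to a constant. This field is rotational, so it pumps energy into $u$ unless there is enough friction. The next theorem makes this precise.

**Theorem 4.1.** There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$, $N\le\infty$ and $\lambda_0\in[\frac14,\frac12]$. Suppose a faithful sampler satisfies
$$\sigma\ge\frac1K,\qquad\sum_{j\le N}j|R_j^{\lambda_0}|\le\frac K2,\qquad\sum_{j\le N}R_j^{\lambda_0}\ge\frac32. \tag{4}$$
Then $\vartheta(x)\ge K^{-105}$ at every $x\in(0,1]$ with $x^{-4}\le N$ and $K^{55}\le F(x)\le\sqrt\kappa/4$.

The theorem does not involve the memory $n$. The powers of $K$ have not been optimized.

**Remark 4.2.** Several ingredients have precedents. Sivak et al. (2013) view time discretization as a nonequilibrium drive. Basu et al. (2015) study rotational forces exerted by driven media. Chen et al. (2026b) use oscillatory targets coupled to a slow coordinate to bound the bias of Heun's method from below. The square root in $F$ comes from the gain-margin argument of Tannenbaum (1980), applied to optimization by Ugrinovskii et al. (2023).

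## 5 Theoretical Analysis of Linear Samplers

### 5.1 Bounded Memory

**Theorem 5.1.** For every $n$ there are $c_n>0$ and $\kappa_n$ such that, for $\kappa\ge\kappa_n$ and $d\ge3$, every faithful linear sampler with memory $n$ has
$$\tau\ \ge\ \kappa^{1/2+c_n}.$$

In particular, no such family has complexity $\sqrt\kappa\,\mathrm{polylog}(\kappa)\,C(d)$, whatever the function $C(d)$. The theorem does not assume that the sampler approximates a diffusion, or that its noise is matched to its friction.

**Remark 5.2.** A rational function of bounded degree has nearly integer logarithmic slope at most frequencies. A sampler with $\tau=\kappa^{1/2+o(1)}$ must therefore have $\vartheta$ polynomially small at some frequency. If its stiff directions are undamped, it diverges by a variant of the heavy-ball mechanism. If they are damped, accuracy on Gaussians forces it to inject fresh noise, and Theorem 4.1 applies. So the damping that protects NAG from cycles is what exposes it to the rotational force.

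### 5.2 Arbitrary Memory

Define
$$K_*=2+\frac1\sigma+\sum_{j\ge1}j\,|R_j^{1/2}| .$$
This number is bounded when a direction of curvature $L/2$ forgets an impulse in $O(1)$ steps and receives fresh noise of variance $\Omega(1/L)$ per step. This is the finite-learning-rate regime that motivated HFHR.

**Theorem 5.3.** Every faithful linear sampler with memory $n$ and $K_*<\infty$ satisfies
$$\tau\ \ge\ \kappa\,K_*^{-Cn}\qquad\text{and}\qquad\tau\ \ge\ K_*^{-C}\,\kappa^{1/2+K_*^{-C}} .$$

When $K_*$ is bounded, any polynomial improvement over the rate $\kappa$ thus requires $\Omega(\log\kappa)$ momentum vectors. In optimization, one is enough.

### 5.3 A Case Study: HFHR with Many Momenta

A natural attempt to evade Theorem 4.1 is to supply friction at many time scales, as aggregated momentum does in optimization (Lucas et al., 2019). For $\sum_{i\le n}a_i^2=1$ and $\gamma_i>0$, consider
$$dq=\Big(\sum_ia_ip_i-\alpha\nabla f\Big)dt+\sqrt{2\alpha}\,dW,\qquad dp_i=-(\gamma_ip_i+a_i\nabla f)\,dt+\sqrt{2\gamma_i}\,dB_i .$$
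We use the splitting of Li et al. (2022): an Euler–Maruyama step for the terms containing $\nabla f$ and $W$, followed by the exact flow of the rest. We take NAG's scaling $\alpha=h\le1$.

**Corollary 5.4.** For this sampler $K_*\le Ch^{-6}$ whenever it is faithful. Consequently, for all $h,n,a_i,\gamma_i$ for which it is faithful,
$$\tau\ \ge\ c\sqrt\kappa\,\max\{\kappa^{c/n},\,(\log\kappa)^c\}.$$

## 6 Conclusion and Discussion

Adding Gaussian noise to a momentum method of bounded memory cannot produce a faithful sampler with Nesterov's rate. Several questions remain open.

1. The exponent $c_n$ in Theorem 5.1 is not explicit, and we give no matching upper bound.
2. The proof controls second moments at all times. It does not cover guarantees stated only in total variation, only in $\sqrt m\,W_2$, or only at a final time.
3. We do not exclude a polylogarithmic overhead when the memory grows with $\kappa$ and the step size shrinks polylogarithmically.
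4. Time-varying or random coefficients, several gradients per step, and accept/reject corrections lie outside Definition 3.1.

## References

* Basu, Maes, Netočný (2015). How statistical forces depend on the thermodynamics and kinetics of driven media. *Phys. Rev. Lett.*
* Bou-Rabee (2026). Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.
* Cao, Lu, Wang (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*
* Chen, Chewi, Lu, Zhang (2026a). Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
* Chen, Chewi, Lu, Zhang (2026b). Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
* Goujaud, Taylor, Dieuleveut (2025). Provable non-accelerations of the heavy-ball method. *Math. Program.*
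* Lessard, Recht, Packard (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*
* Li, Zha, Tao (2022). Hessian-free high-resolution Nesterov acceleration for sampling. *ICML*; arXiv:2006.09230.
* Lu (2026). A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
* Lucas, Sun, Zemel, Grosse (2019). Aggregated momentum: stability through passive damping. *ICLR*.
* Lv, Wang, Wang, Zhu (2026). Improved analysis for Hessian-free high-resolution Monte Carlo sampling. arXiv:2608.25052.
* Ma, Chatterji, Cheng, Flammarion, Bartlett, Jordan (2021). Is there an analog of Nesterov acceleration for gradient-based MCMC? *Bernoulli*.
* Mou, Ma, Wainwright, Bartlett, Jordan (2021). High-order Langevin diffusion yields an accelerated MCMC algorithm. *JMLR*.
* Nesterov (2004). *Introductory Lectures on Convex Optimization*.
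* Sharma (2026). Stochastic counterpart of Nesterov's method for sampling and provable non-acceleration of samplers with heavy-ball structure. arXiv:2611.26575.
* Shi, Du, Jordan, Su (2021). Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.*
* Sivak, Chodera, Crooks (2013). Using nonequilibrium fluctuation theorems to understand and correct errors in equilibrium and nonequilibrium simulations of discrete Langevin dynamics. *Phys. Rev. X*.
* Tannenbaum (1980). Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control*.
* Ugrinovskii, Petersen, Shames (2023). A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*.

## A Additional Notations and Gaussian Targets

Throughout the appendices the sampler is faithful and $\tau<\infty$. Any potential in at most three variables is extended to $\mathbb R^d$ by adding independent Gaussian coordinates. Relative entropy decreases under marginalization, so these coordinates can be ignored.

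The iteration matrix at curvature $\lambda$ and its characteristic polynomial are
$$M_\lambda=\begin{pmatrix}1-a\lambda&\mathbf c^\top\\-\lambda\mathbf b&A\end{pmatrix},\qquad P_\lambda(z)=\det(z-M_\lambda)=P_0(z)(1+\lambda G(z)).$$
Thus $P_0=(z-1)\det(z-A)$, $P_\lambda=(1-\lambda)P_0+\lambda P_1$, and $\Phi=P_1/P_m$. Put
$$S^\lambda(z)=\sum_{j\ge1}S^\lambda_jz^{-j}=\frac1{(z-1)(1+\lambda G(z))} .$$
Then $S^\lambda_1=1$ and $\lambda R_j^\lambda=S^\lambda_j-S^\lambda_{j+1}$. If a coordinate of the gradient equals $\lambda q_k+e_k$, then (2) gives, in that coordinate,
$$q_k=S^\lambda_{k+1}q_0+\sum_{j=1}^kS^\lambda_j\eta_{k-j}-\sum_{j=1}^kR^\lambda_je_{k-j}. \tag{5}$$
Let $\varrho$ be the spectral measure, on the unit circle, of one coordinate of $\eta$. We always write $z=(1+s)/(1-s)$, so that $|z|>1$ corresponds to $\operatorname{Re}s>0$.

**Lemma A.1.**

(a) For $\lambda\in[m,1]$ and $k\ge0$,
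$$c\ \le\ (S^\lambda_{k+1})^2+\lambda\int\Big|\sum_{j\le k}S_j^\lambda z^{-j}\Big|^2d\varrho\ \le\ C .$$

(b) For $\lambda\in\{0\}\cup[m,1]$, all roots of $P_\lambda$ lie in the closed unit disc.

(c) For real $0<s\le c/\tau$, we have $\Phi\ge\kappa/2$ and $|G|\ge\kappa$.

*Proof.* (a) By (5), the middle expression is $\lambda\operatorname{Var}(q_k)$ for a Gaussian target with curvature $\lambda$ and the equilibrium start. The law of $q_k$ is Gaussian, so the bound on relative entropy bounds this ratio above and below.

(b) The case $\lambda=0$ holds by the assumption on $A$. Otherwise $(S^\lambda_j)$ is bounded by (a), so $1+\lambda G$ has no zero in $|z|>1$.

(c) From the warm start, the relative entropy at step $k$ is at least $32(S^m_{k+1})^2$. Hence $|S^m_{k+1}|\le1/4$ for $k\ge\tau$. For real $z>1$, the weights $(z-1)z^{-j}$ sum to one, and therefore
$$\frac1{|1+mG(z)|}=\Big|(z-1)\sum_jS_j^mz^{-j}\Big|\le\frac14+C\tau(z-1)\le\frac12 .$$
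Both claims follow, because $\Phi=\kappa-(\kappa-1)/(1+mG)$. ∎

**Lemma A.2.** The principal square root $F$ is analytic on $\operatorname{Re}s>0$, and $F(1)=1$. For $x>0$ we have $\vartheta(x)\ge0$. In particular, $xF(x)$ is nondecreasing and is at most $1$ on $(0,1]$. If $|s|=x$ and $\operatorname{Re}s=\beta x>0$, then
$$\Big|\frac{sF(s)}{xF(x)}-1\Big|\le\frac{\vartheta(x)}\beta .$$

*Proof.* If $\Phi(z)=-t\le0$, then $P_\lambda(z)=0$ for $\lambda=(1+tm)/(1+t)\in[m,1]$. By Lemma A.1(b), $\Phi$ therefore omits $(-\infty,0]$ on $|z|>1$. So $F$ has positive real part and is real on the positive axis. Also $F(1)=\Phi(\infty)^{1/2}=1$.

The Herglotz representation of such a function is
$$F(s)=b_0s+\int_{[0,\infty)}\frac{s}{s^2+t^2}\,d\varsigma(t),$$
with $b_0\ge0$ and a nonnegative measure $\varsigma$. Consequently
$$xF(x)\vartheta(x)=2b_0x^2+\int\frac{2x^2t^2}{(x^2+t^2)^2}\,d\varsigma,\qquad sF(s)-xF(x)=(s^2-x^2)\Big(b_0+\int\frac{t^2\,d\varsigma}{(s^2+t^2)(x^2+t^2)}\Big).$$
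The first identity gives $\vartheta\ge0$. In the second, use $|s^2-x^2|\le2x^2$ and
$$|s^2+t^2|^2=(x^2-t^2)^2+4\beta^2x^2t^2\ge\beta^2(x^2+t^2)^2 .\qquad∎$$

## B Proof of Theorem 4.1

Suppose that $\vartheta(x)<K^{-105}$ at an admissible $x$. Lemma A.2 gives $x\le1/F(x)\le K^{-55}$. Write $R=R^{\lambda_0}$. By (4), $\sum_{K<j\le N}|R_j|\le1/2$, so $\sum_{j\le\min(K,N)}|R_j|\ge1$. Cauchy–Schwarz then gives $D\ge1/K$.

**Step 1: a nearly real curvature is unstable.** Let $\beta=K^{-52}/10$. Choose $s_*$ with $|s_*|=x$ and $\operatorname{Re}s_*=\beta x$, and let $z_*$ be the corresponding point. Then
$$|z_*-1|\le3x,\qquad|z_*|\ge e^{1/T},\qquad T:=\frac1{\beta x},\qquad T^2\le x^{-4}\le N .$$
Since $\vartheta(x)\le\beta^2$, Lemma A.2 gives $\Phi(z_*)=F(x)^2(x/s_*)^2(1+e)^2$ with $|e|\le\beta$. Hence $|\arg(-\Phi(z_*))|\le5\beta$. From the identity $-1/G=m+(1-m)/(1-\Phi)$ and the bounds on $F(x)$, we obtain
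$$-\frac1{G(z_*)}=\lambda(1+i\epsilon),\qquad 2m\le\lambda\le\frac14,\qquad|\epsilon|\le K^{-52}. \tag{6}$$

**Step 2: the potential is admissible.** Use these $\lambda$ and $\epsilon$ in (3). We have $|r^2-K^{-6}|\le8K^{-7}$. So $r$ is smooth, and $r,|r'|,|r''|\le CK^{-3}$. Direct differentiation in the variables $(u,w)$ shows that $|g|$, $|\nabla g|$ and $\|\nabla^2g\|$ are at most $C/K$.

The Hessian of $f$ therefore lies between $\frac12$ and $2$ times $\operatorname{diag}(\lambda,\lambda,\lambda_0)$, so $f\in\mathcal F$. The density of $\mu$ is within a factor $2$ of the corresponding Gaussian density.

Start the sampler from $\pi$, and write $u_k=u_{k,1}+iu_{k,2}$. The entropy inequality $\mathbb E\psi(q_k)\le\mathrm{KL}(\mu_k\|\mu)+\log\int e^\psi d\mu$, with $\psi=|u|^2/4$, gives
$$\mathbb E|u_k|^2\le C\quad\text{for all }k. \tag{7}$$
Let $w_k^\circ$ be the first two terms of (5) for the third coordinate, with curvature $\lambda_0$. It depends only on $w_0$ and the noise. By Lemma A.1(a), it is sub-Gaussian with an absolute constant.

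**Step 3: the force.** Write $O_1(t)$ for a random variable with $L^1$ norm at most $Ct$. Put
$$r_k=r(u_{k,2}),\qquad \zeta_k=r_k\sin(K^2w_k),\qquad v_k=\sum_{j=1}^{\min(k,N)}R_j\zeta_{k-j}.$$
Then $|v_k|\le1$. The $w$-derivative of the first term of $g$ is $O(K^{-21})$. So (4) and (5) give $w_k=w_k^\circ-v_k+O(K^{-20})$ for $k\le N$. By sub-Gaussianity,
$$\chi_K(w_k)^2=(w_k^\circ-v_k)^2+O_1(K^{-20}).$$

Let $\phi_k=(\partial_{u_1}g+i\partial_{u_2}g)(u_k,w_k)$. By (7), $\mathbb P(|u_k|>B)\le C/B^2$ and $\mathbb E[|u_k|1_{|u_k|>B}]\le C/B$. Removing the cutoff $\chi_B$ therefore costs $O_1(K^{-31}B^{-2}+|\epsilon|/B)=O_1(K^{-53})$. For $k\le N$ this yields
$$\phi_k=K^{-33}(w_k^\circ-v_k)^2+\epsilon u_{k,2}+i\epsilon u_{k,1}-iK^{-2}r'(u_{k,2})\cos(K^2w_k)+O_1(K^{-53}). \tag{8}$$
For $k>N$, the same identity holds with error $O_1(1)$.

**Step 4: the ripple averages out.** For a sequence $(W_k)$, put $\widehat W=\sum_{k\ge0}W_kz_*^{-k}$. Terms with a negative time index are taken to be zero.

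Let $\mathcal G_k$ be generated by $q_0$, all the noise in the first two coordinates, and $\eta^{(3)}_0,\dots,\eta^{(3)}_{k-1}$. Then $u_k$ is $\mathcal G_{k-1}$-measurable. Given $\mathcal G_{k-1}$, the variable $w_k$ is Gaussian with variance at least $\sigma^2\ge K^{-2}$. It is also conditionally jointly Gaussian with every $w^\circ_{k+j}$. The formula for the Gaussian characteristic function gives, for $k\ge1$ and $l\in\{1,2\}$,
$$\big|\mathbb E[e^{ilK^2w_k}\mid\mathcal G_{k-1}]\big|\le e^{-K},\qquad\big\|\mathbb E[w^\circ_{k+j}e^{iK^2w_k}\mid\mathcal G_{k-1}]\big\|_{L^2}\le Ce^{-K}. \tag{9}$$

We use the following fact. Suppose $W_k$ is $\mathcal G_k$-measurable and $\|W_k\|_{L^2}\le C$. Suppose also that $\|\mathbb E[W_k\mid\mathcal G_{k-j-1}]\|_{L^2}\le Ce^{-K}$ for $k>j$, and that $W_k=0$ for $k<j$. Then
$$\widehat W=O_1\big(\sqrt{(j+1)T}+Te^{-K}\big).$$
Indeed, after the conditional means are subtracted, terms more than $j$ steps apart are orthogonal.

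By (9), the fact applies with lag $j$ to $K^3w_k^\circ\zeta_{k-j}$. It applies with lag $0$ to each of
$$r'(u_{k,2})\cos(K^2w_k),\qquad K^6(\zeta_k^2-r_k^2/2),\qquad K^6\zeta_k\zeta_{k-l}\quad(l\ge1).$$
A time shift only multiplies a transform by a factor of modulus at most one. Expand the square in (8) and sum these estimates using (4). Up to a total error $O_1(\sqrt T+Te^{-K})$ in the transform, we may then drop the cosine term and the term $w_k^\circ v_k$, and replace $v_k^2$ by $\frac12\sum_{j\le N}R_j^2r_{k-j}^2$.

By the definition of $r$, the transform of $K^{-33}\cdot\frac12\sum_{j\le N}R_j^2r_{k-j}^2$ is a deterministic number plus
$$-2\epsilon\Big(\frac1D\sum_{j\le N}R_j^2z_*^{-j}\Big)\widehat{\chi_B(u_2)}=-2\epsilon\,\widehat{u_2}+O_1(K^{-53}T).$$
Here we used $|z_*^{-j}-1|\le3xj$, $D^{-1}\sum_{j\le N} jR_j^2\le K^3$, and (7). The errors in (8) with $k>N$ contribute $O_1(Te^{-N/T})=O_1(1)$. Since $-\epsilon u_2+i\epsilon u_1=i\epsilon u$, we conclude that
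$$\widehat\phi=i\epsilon\,\widehat u+\Xi+O_1(K^{-53}T+\sqrt T), \tag{10}$$
where $\Xi$ depends only on $w_0$ and the noise.

**Step 5: the contradiction.** Transform (2) in the first two coordinates. All series converge absolutely almost surely, by (7) and because $(G_j)$ is bounded. This gives
$$\widehat u=\frac{z_*u_0+\sqrt\lambda\,\widehat\eta}{z_*-1}-\lambda G(z_*)(\widehat u+\widehat\phi).$$
Substitute (10). By (6), the terms containing $\widehat u$ cancel exactly, and $|\lambda G(z_*)|\le1$. Hence
$$u_0=\Xi'+O_1\big(x(K^{-53}T+\sqrt T)\big)=\Xi'+O_1(1/K),$$
where $\Xi'$ depends only on $w_0$ and the noise.

Given $w_0$ and the noise, $u_0$ has a density on $\mathbb C$ bounded by an absolute constant. So $\mathbb E|u_0-\Xi'|\ge c$. This is a contradiction once $K_0$ is large. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 5.3

Put $K=K_0K_*$, with $K_0\ge2$. We may assume $\sqrt\kappa/4>K^{55}$, since otherwise both bounds follow from $\tau\ge1$.

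By Lemma A.1(c), $\sum_jR_j^{1/2}=\lim_{z\downarrow1}(1/2+1/G(z))^{-1}\ge3/2$. So (4) holds with $N=\infty$ and $\lambda_0=1/2$.

Recall that $F(c/\tau)\ge\sqrt{\kappa/2}$ and $F(1)=1$. Hence there is an interval $[x_0,x_1]\subset[c/\tau,1]$ with $F(x_0)=\sqrt\kappa/4$ and $F(x_1)=K^{55}$, on which $F$ stays between these two values. On this interval $\vartheta\ge\vartheta_0:=K^{-105}$, by Theorem 4.1. Moreover,
$$\log\frac\kappa{16K^{110}}=\int_{x_0}^{x_1}2(1-\vartheta)\,\frac{dx}x. \tag{11}$$
The right side is at most $2(1-\vartheta_0)\log(\tau/c)$. This proves the second bound.

For the first bound, regard $\Phi$ as a rational function of $s$. It has at most $2n+2$ zeros and poles $s_i$, all in the closed left half-plane. The quantity $2(1-\vartheta)=-x\,\frac{d}{dx}\log\Phi$ is a signed sum of the terms $x/(x-s_i)$.

Since $|x-s_i|\ge\max(x,|s_i|)$, each term is within $e_i(x)=\min(x/|s_i|,|s_i|/x)$ of $0$ or $1$. So $2(1-\vartheta)$ is within $E=\sum_ie_i$ of an integer. On $[x_0,x_1]$ it is also at most $2-2\vartheta_0$. Wherever $E<\vartheta_0$, that integer must therefore be at most $1$. In all cases,
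$$2(1-\vartheta)\le1+\sum_i\min(1,e_i/\vartheta_0).$$
Each summand has integral at most $2+2\log(1/\vartheta_0)$ against $dx/x$. The right side of (11) is thus at most $\log(\tau/c)+Cn\log K$. ∎

### C.2 Proof of Theorem 5.1

Fix $n$. In this proof, constants may depend on $n$. If the theorem fails, there is a sequence of faithful samplers with $\kappa\to\infty$ and $\tau\le\kappa^{1/2+o(1)}$.

Call a quantity *negligible* if it is $O(\kappa^{-\gamma})$ for some fixed $\gamma>0$. Along a subsequence, any nonnegative quantity is either negligible or at least $\kappa^{-o(1)}$. We pass to subsequences freely, using a diagonal argument for countably many quantities.

**Step 1: cancel nearly common roots.** The distances between the $2n+2$ roots of $P_0$ and $P_1$ are each at most $\kappa^{-c_0}$ or at least $\kappa^{-o(1)}$, for some fixed $c_0\in(0,1]$. This divides the roots into clusters, symmetrically under conjugation. Move the roots in the cluster that contains $1$ to the point $1$. Move every other root to the barycenter of its cluster.

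Write the resulting real monic polynomials as $HQ_0$ and $HQ_1$, with $H,Q_0,Q_1$ monic and $Q_0,Q_1$ coprime. Put $Q_\lambda=(1-\lambda)Q_0+\lambda Q_1$. The coefficients of $P_\lambda-HQ_\lambda$ are $O(\kappa^{-c_0})$. The roots of $Q_0$ are at distance at least $\kappa^{-o(1)}$ from those of $Q_1$, so
$$|Q_0(z)|+|Q_1(z)|\ge\kappa^{-o(1)}\quad\text{for all }z. \tag{12}$$

Let $\gamma_0=c_0/(9n+9)$. Suppose $1+\kappa^{-\gamma_0}\le|z|\le2$ and $\lambda\in\{0\}\cup[m,1]$. Lemma A.1(b) gives $|P_\lambda(z)|\ge\kappa^{-c_0/9}$, and therefore
$$HQ_\lambda=P_\lambda\big(1+O(\kappa^{-c_0/2})\big),\qquad P_m=P_0\big(1+O(\kappa^{-c_0/2})\big). \tag{13}$$

**Step 2: there is a double pole at $1$.** Put $x=\kappa^{-\gamma_0/4}$. Lemmas A.1(c) and A.2 give $c/\tau\le\sqrt{2/\kappa}\le x$, and then
$$\kappa^{-o(1)}\le c\sqrt\kappa/\tau\le xF(x)\le1 .$$
Write $Q_1/Q_0=(z-1)^{-j}\psi(z)$, where $\psi$ has no zero or pole at $1$. Its zeros and poles are at distance at least $\kappa^{-o(1)}$ from $1$. So $|\psi(1)|=\kappa^{o(1)}$, and $|\psi'/\psi|\le\kappa^{o(1)}$ in any negligible neighborhood of $1$.

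Compare with $\Phi=F(x)^2=x^{-2}\kappa^{o(1)}$, using (13). We find $j=2$ and $\psi(1)>0$.

It follows that on the disc $|s-x|\le x/2$, the function $s^2\Phi$ equals $\psi(1)/4$ up to a negligible relative error. By Cauchy's estimate,
$$\vartheta(x)\ \text{is negligible}. \tag{14}$$
The remaining steps verify (4) with $K=\kappa^{o(1)}$.

**Step 3: the reduced sampler is dissipative.** Let $I(\theta)=\operatorname{Im}(Q_1\overline{Q_0})(e^{i\theta})$. This is a trigonometric polynomial of degree at most $n+1$. We claim that $\sup|I|$ is not negligible.

Suppose it is. Take $J=\lceil\kappa^\gamma\rceil$ and $\omega=2\pi/J$, with a sufficiently small fixed $\gamma<\gamma_0/4$. At $e^{i\omega}$, Step 2 gives
$$Q_1/Q_0=-(1+o(1))\,\psi(1)\,\omega^{-2},\qquad|Q_0Q_1|=\omega^2\kappa^{o(1)}.$$
Since $I$ is negligible, the argument of $-Q_1/Q_0$ there is $O(\omega^2)$.

Now move to $z_*=(1+\omega^3)e^{i\omega}$. The logarithmic derivative of $Q_1/Q_0$ is $O(1/\omega)$ along the way, so its value changes by a factor $1+O(\omega^2)$. By (13), and because $1+G=P_1/P_0$,
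$$-1/G(z_*)=\lambda(1+i\epsilon),\qquad\lambda=\kappa^{-2\gamma+o(1)},\qquad|\epsilon|=O(J^{-2}).$$
Lemma D.1 now contradicts faithfulness. This proves the claim.

**Step 4: almost every curvature is damped.** Call a fixed rational $\lambda\in(0,1)$ *damped* if all roots of $Q_\lambda$ have modulus at most $1-\kappa^{-o(1)}$.

At any root of $Q_\lambda$, the value of $P_\lambda$ is negligible. So that root is negligibly close to the closed unit disc. Hence, if $\lambda$ is not damped, $Q_\lambda$ is negligible at some point $z_\lambda$ of the unit circle. Then $I$ is negligible at $z_\lambda$ too, because $\operatorname{Im}(Q_\lambda\overline{Q_0})=\lambda I$.

By (12), the points $z_\lambda$ for distinct $\lambda$ are at least $\kappa^{-o(1)}$ apart. If there were $2n+3$ of them, Lagrange interpolation would make $\sup|I|$ negligible. So all but finitely many rational $\lambda$ are damped.

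For a damped $\lambda$, put
$$\tilde S^\lambda=\frac{Q_0}{(z-1)Q_\lambda}=\sum_{j\ge1}\tilde S_j^\lambda z^{-j}.$$
Recall that $z-1$ divides $Q_0$. Cauchy's estimate gives $|\tilde S_j^\lambda|\le K_1e^{-j/K_1}$ with $K_1=\kappa^{o(1)}$.

Put $N=\lceil\kappa^{\gamma_0}\rceil$. Applying (13) and Cauchy's estimate on the circle $|z|=1+\kappa^{-\gamma_0}$ gives
$$|S_j^\lambda-\tilde S_j^\lambda|\le\kappa^{-c_0/3}\qquad(j\le N+1). \tag{15}$$
Since $N^2\kappa^{-c_0/3}\to0$, it follows that
$$\sum_{j\le N}j|R_j^\lambda|\le\kappa^{o(1)},\qquad\lambda\sum_{j\le N}R_j^\lambda=1-S^\lambda_{N+1}\to1. \tag{16}$$

**Step 5: the noise is fresh.** We claim that $\sigma\ge\kappa^{-o(1)}$. Lemma A.1(a) with $k=1$ and $\lambda=1$ bounds the total mass of $\varrho$. The same lemma with $k=N$, together with (15), gives
$$c\le\lambda\int|\tilde S^\lambda|^2d\varrho\le C\qquad\text{for each damped }\lambda\text{ and all large }\kappa. \tag{17}$$

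Let $\mathsf A(z)=\det(z-A)$. By the Cayley–Hamilton theorem, filtering $\eta$ by $\mathsf A$ gives a moving average of order $n$. So $|\mathsf A|^2d\varrho=\mathcal T(\theta)\,d\theta/2\pi$, where $\mathcal T\ge0$ is a trigonometric polynomial of degree at most $n$.

Since $\mathsf A$ is monic with roots in the open disc, the Kolmogorov–Szegő formula gives $\log\sigma^2=\int\log\mathcal T\,d\theta/2\pi$. By the Fejér–Riesz factorization, $\mathcal T=\sigma^2\prod_i|e^{i\theta}-b_i|^2$, with at most $n$ factors and $|b_i|\le1$. Hence $\int|\mathsf A|^2d\varrho\le4^n\sigma^2$.

Suppose $\sigma$ is negligible. Then $\varrho$ has mass at most $4^n\sigma$ at distance more than $\sigma^{1/2n}$ from the roots of $\mathsf A$. The rest of its mass lies on at most $n$ arcs of negligible length. On the unit circle, $\tilde S^\lambda$ and its derivative are at most $\kappa^{o(1)}$. So we may replace $\varrho$ in (17) by at most $n$ atoms that do not depend on $\lambda$. As $Q_\lambda$ is affine in $\lambda$, this gives
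$$c\le\sum_{i}\frac\lambda{|\alpha_i+\beta_i\lambda|^2}\le C,$$
with at most $n$ terms, for complex $\alpha_i,\beta_i$ that depend on $\kappa$ but not on $\lambda$.

Pass to a subsequence along which each pair $(\alpha_i,\beta_i)$ either converges, or tends to infinity in a limiting direction. A divergent pair contributes zero in the limit for all but at most one $\lambda$. A convergent pair has a nonzero limit, by the upper bound.

We obtain a fixed function of the same form that lies in $[c,C]$ at all but finitely many rationals in $(0,1)$. But as $\lambda\downarrow0$, such a function tends to $\infty$ if some $\alpha_i=0$, and to $0$ otherwise. This contradiction proves the claim.

**Step 6: conclusion.** Choose a damped $\lambda_0\in[\frac14,\frac12]$. By (16) and Step 5, condition (4) holds for some $K=\kappa^{o(1)}$ with $K\ge K_0$. We have $x^{-4}\le N$ and $F(x)=\kappa^{\gamma_0/4+o(1)}$, so $x$ is admissible. Theorem 4.1 gives $\vartheta(x)\ge\kappa^{-o(1)}$, which contradicts (14). ∎

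### C.3 Proof of Corollary 5.4

Put $\beta_i=e^{-\gamma_ih}$ and $t_i=ha_i^2(1-\beta_i)/\gamma_i$, so that $\sum_it_i\le h^2$. Solving the linear flow gives $G_j=h^2+\sum_it_i(1+\beta_i+\dots+\beta_i^{j-1})$. Hence
$$G=\frac\Gamma{z-1},\qquad\Gamma(z)=h^2+\sum_i\frac{t_iz}{z-\beta_i} .$$
The noise $W$ gives $\sigma^2\ge2h^2$. With $\Delta=z-1+\Gamma/2$, we have $R^{1/2}=2-2(z-1)/\Delta$.

Let $z=e^{i\theta}$ with $0\le\theta\le\pi$. Define the decreasing function
$$Y(\theta)=h^2+\sum_i\frac{t_i}{\theta+1-\beta_i}.$$
All terms of $z^{-1/2}\Gamma$ lie in the closed fourth quadrant, and $|z-\beta_i|\asymp\theta+1-\beta_i$. Therefore
$$|\Gamma|\asymp Y,\qquad|\Gamma'|+\theta|\Gamma''|\le C|Y'|,\qquad\theta|Y'|\le Y .$$

For $\theta\le\pi/2$, we have $|\Delta|\ge\operatorname{Re}(z^{-1/2}\Delta)\ge\frac{h^2}2\cos\frac\theta2$. For $\theta\ge\pi/2$, we have $|\Gamma|\le2$, so $|\Delta|\ge\sqrt2-1$. Combining these with $|\Delta|\ge|\Gamma|/2-2$ gives $|\Delta|\ge ch^2(1+Y)$. Differentiating twice then yields
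$$|(R^{1/2})''|\le Ch^{-6}\,\frac{1+|Y'|}{(1+Y)^2}.$$
Since $Y$ is monotone, the integral of the right side over $[0,\pi]$ is at most $Ch^{-6}$.

By Lemma A.1(b) and the lower bound on $|\Delta|$, the function $R^{1/2}$ is analytic on $|z|\ge1$. Hardy's inequality states that $\sum_{j\ge0}|b_j|/(j+1)\le\pi\|\sum_{j\ge0} b_jz^j\|_{H^1}$. Applied to $(R^{1/2})''$ in the variable $1/z$, it gives $\sum_jj|R_j^{1/2}|\le Ch^{-6}$. Thus $K_*\le Ch^{-6}$.

Next, $0\le G_j\le2h^2j$, so $G\le h^2/(2s^2)$ for $0<s<1$. Lemma A.1(c) then gives $\tau\ge c\sqrt\kappa/h$. Together with Theorem 5.3,
$$\tau\ \ge\ \max\Big\{c\sqrt\kappa/h,\ \ \kappa\,(h/2)^{Cn},\ \ (h/2)^C\kappa^{1/2+(h/2)^C}\Big\}.$$

If $h/2\le\kappa^{-1/(4Cn)}$, the first term is at least $c\kappa^{1/2+c/n}$. Otherwise the second is at least $\kappa^{3/4}$.

If $(h/2)^C\le(\log\kappa)^{-1/2}$, the first term is at least $c\sqrt\kappa(\log\kappa)^c$. Otherwise the third is at least $\sqrt\kappa\,e^{\sqrt{\log\kappa}}/\sqrt{\log\kappa}$. For bounded $\kappa$, the claim follows from $\tau\ge1$. ∎

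## D An Auxiliary Lemma and Its Proof

The following is an expanding version of the roots-of-unity cycles of Goujaud et al. (2025).

**Lemma D.1.** Let $J\ge3$ be an integer and $z_*=\rho e^{2\pi i/J}$ with $\rho>1$. Suppose that
$$-1/G(z_*)=\Lambda=\lambda(1+i\epsilon),\qquad 2m\le\lambda\le\tfrac12,\qquad|\epsilon|J\le c,$$
for a sufficiently small absolute $c$. Then the sampler is not faithful. If $\nu$ is nondegenerate, it violates Condition 1.

*Proof.* Assume Condition 1, so that Lemma A.1(b) is available. Identify $\mathbb R^2$ with $\mathbb C$. Let $g_0$ be the function $\lambda\epsilon J^{-1}|q|^2\sin(J\arg q)$, smoothly cut off to zero inside the disc $|q|\le1/2$. Then $\|\nabla^2g_0\|\le C\lambda|\epsilon|J$, and $\nabla g_0(z_*^k)=i\lambda\epsilon z_*^k$ for $k\ge0$.

For small $\delta>0$, the discs with centers $z_*^k$ and radii $2\delta\rho^k$ are disjoint. Let $\psi_k$ be a rescaled fixed bump function that is supported in the $k$th disc and equals one on the concentric disc of radius $\delta\rho^k$. Let $\ell_k$ be the first-order Taylor polynomial of $g_0$ at $z_*^k$. Set
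$$f=\frac\lambda2|q|^2+g_0-\sum_k\psi_k\,(g_0-\ell_k).$$
By Taylor's theorem, $\|\nabla^2f-\lambda I\|\le C\lambda|\epsilon|J\le\lambda/2$. So $f\in\mathcal F$. On the $k$th inner disc,
$$\nabla f(q)=\Lambda z_*^k+\lambda(q-z_*^k).$$

Since $P_\Lambda(z_*)=0$, the matrix $M_\Lambda$ has an eigenvector with eigenvalue $z_*$. Its first entry is nonzero, because $z_*$ is not an eigenvalue of $A$. So for every $k_0\ge0$, the noiseless recursion has an orbit with $q_k=z_*^{k+k_0}$.

Start the noisy chain within distance one of the initial state of this orbit. As long as $q_k$ stays in the corresponding inner discs, the deviation from the orbit follows the linear recursion with matrix $M_\lambda$ and additive noise.

The spectral radius of $M_\lambda$ is at most one. So the solution of that linear recursion has second moment at most $C_*(1+k)^{2n+1}$, with $C_*$ independent of $k_0$. By Chebyshev's inequality, the probability of ever leaving the inner discs is at most
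$$C_*\sum_{k\ge0}(1+k)^{2n+1}\,(\delta\rho^{k+k_0})^{-2}.$$
This is less than $1/2$ for large $k_0$. Hence $|q_k|\to\infty$ with probability at least $1/2$ from an open set of initial states, which violates Condition 2.

If $\nu$ is nondegenerate, this open set has positive $\pi$-measure. Fatou's lemma then gives $\mathbb E|q_k|^2\to\infty$ from the equilibrium start. This contradicts Condition 1, by the entropy inequality used for (7). ∎
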